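\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title[A pentagon counterexample to the Monge ansatz]{A pentagon counterexample to the Monge ansatz for multi-marginal optimal transport with quadratic cost and uniform discrete marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Must the quadratic multi-marginal optimal transport problem have a Monge solution when each of its $N$ marginals is uniform on $m$ points of $\R^d$? Emami and Pass showed that the answer is no. Their example was found by random search and verified by solving a linear program and comparing $36$ transport maps. We replace this computation with a counting argument. The marginals sit on the vertices and center of a regular pentagon, and the Monge ansatz fails because five vertices contain only two disjoint pairs, while a coupling can use all five sides with weight one half. The argument covers all $N\geq3$, $d\geq2$ and $m\geq3$ at once, and shows that the $m$-empirical measures are not barycentrically convex in this range. We also recall why the ansatz holds in every other case.
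\end{abstract}

\maketitle

\section{Introduction}

Let $\mu_1,\dots,\mu_N$ be compactly supported probability measures on $\R^d$, and let $\Pi(\mu_1,\dots,\mu_N)$ be the set of their \emph{couplings}, the probability measures on $(\R^d)^N$ with these marginals. The multi-marginal optimal transport problem with quadratic cost is
\begin{equation}\label{eq:OT}
\min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c\,d\gamma,
\qquad
c(x_1,\dots,x_N)=\sum_{i,j=1}^N|x_i-x_j|^2 .
\end{equation}
Agueh and Carlier \cite{AC} showed that it is equivalent to finding a \emph{Wasserstein barycenter}, that is, a probability measure $\nu$ on $\R^d$ minimizing
\begin{equation}\label{eq:bar}
F(\nu)=\sum_{i=1}^N W_2^2(\nu,\mu_i),
\qquad
W_2^2(\nu,\mu)=\min_{\pi\in\Pi(\nu,\mu)}\int|y-x|^2\,d\pi .
\end{equation}

A coupling is of \emph{Monge type} if it is concentrated on the graph of a function of $x_1$. The \emph{Monge ansatz} is the restriction of \eqref{eq:OT} to such couplings. For absolutely continuous marginals nothing is lost by this restriction, by the theorems of Brenier \cite{Br} for $N=2$ and of Gangbo and \'Swi\k{e}ch \cite{GS} for general $N$.

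This note concerns \emph{$m$-empirical} marginals, which give mass $1/m$ to each of $m$ points. For $N=2$ the ansatz is then justified by the Birkhoff--von Neumann theorem. For $N=m=3$, Friesecke \cite{Fr} showed that it fails for a Frenkel--Kontorova cost. For the quadratic cost, Borgwardt and Patterson \cite{BP} encoded three-dimensional matching in three planar empirical measures, proving that sparse barycenters are NP-hard to find. Emami and Pass \cite{EP} then showed that \eqref{eq:OT} can lack a Monge solution already for $(N,d,m)=(3,2,3)$, and that none of these parameters can be lowered. It follows that $m$-empirical measures need not have an $m$-empirical barycenter; in their terminology, the set of such measures is not \emph{barycentrically convex}. Their example consists of nine randomly generated points. The value $68.027$ of a linear program in $27$ variables is compared with $68.065$, the least of the costs of the $36$ transport maps. We know of no earlier proof that avoids such a computation.

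Here we prove their result by counting the vertices of a pentagon. The only numerical fact needed is $0<\cos72^\circ<\cos36^\circ$, and the same construction serves for all $N\geq3$, $d\geq2$ and $m\geq3$. The combinatorial idea is classical: weight $1/2$ on each edge of an odd cycle gives a fractional matching larger than every matching (see Edmonds \cite{Ed}). Half weights forced by odd cycles also occur in the example of \cite{Fr}, and repeated points and additional one-point marginals are used in \cite{BP}. What we add is the observation that the regular pentagon realizes this obstruction for the quadratic cost, with the smallest possible parameters.

Section \ref{sec:counter} contains the counterexample. Section \ref{sec:exist} recalls, for completeness, the short known proofs that Monge solutions exist when $m=2$, $N=2$ or $d=1$.

\section{A counterexample to Monge solutions from the regular pentagon}\label{sec:counter}

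As in \cite{EP}, let $E_m$ be the set of measures $\frac1m\sum_{k=1}^m\delta_{x^k}$ with $x^1,\dots,x^m\in\R^d$. The points may repeat, although they will be distinct in Theorem \ref{thm:main}. Given $\mu_i=\frac1m\sum_k\delta_{x_i^k}\in E_m$, a \emph{permutation coupling} is a measure
\begin{equation}\label{eq:perm}
\frac1m\sum_{k=1}^m\delta_{(x_1^{\sigma_1(k)},\dots,x_N^{\sigma_N(k)})},
\end{equation}
where $\sigma_1,\dots,\sigma_N$ are permutations of $\{1,\dots,m\}$. It divides the $Nm$ listed points into $m$ tuples. Every coupling of Monge type has this form, because a map pushing $\mu_1$ to $\mu_i$ sends the list $(x_1^k)_k$ to a rearrangement of $(x_i^k)_k$. Conversely, \eqref{eq:perm} is of Monge type when the points $x_1^k$ are distinct.

Expanding the squares gives
\begin{equation}\label{eq:s}
c(x)=2(N-1)\sum_{i=1}^N|x_i|^2-4s(x),
\qquad
s(x):=\sum_{i<j}x_i\cdot x_j .
\end{equation}
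The integral of $\sum_i|x_i|^2$ is fixed by the marginals, so \eqref{eq:OT} amounts to maximizing $\int s\,d\gamma$.

\begin{example}\label{ex:pentagon}
Let $N\geq3$, $d\geq2$ and $m\geq3$. Let $v_1,\dots,v_5\in\R^d$ be unit vectors forming, in this order, a regular pentagon centered at $0$. Set
\[
\mu_1=\frac{\delta_{v_1}+\delta_{v_3}+(m-2)\delta_0}{m},\qquad
\mu_2=\frac{\delta_{v_2}+\delta_{v_4}+(m-2)\delta_0}{m},\qquad
\mu_3=\frac{\delta_{v_5}+(m-1)\delta_0}{m},
\]
and $\mu_i=\delta_0$ for $i>3$. We claim that no permutation coupling is optimal.

Adjacent vertices have inner product $a:=\cos72^\circ>0$, and non-adjacent ones have inner product $-\cos36^\circ<-a$. A tuple $x$ in the product of the supports consists of zeros and at most three distinct vertices. If it has fewer than two vertices, then $s(x)=0$. If it has two, then $s(x)\leq a$. If it has three, then two of them are non-adjacent, so $s(x)<a+a-a=a$. A permutation coupling uses each of the five vertices once, so at most two of its tuples contain two or more vertices. Hence
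\begin{equation}\label{eq:two}
\int s\,d\gamma\leq 2\cdot\frac am\qquad\text{for every permutation coupling }\gamma .
\end{equation}

Now let $\gamma_*$ give mass $\frac1{2m}$ to each of the five sides of the pentagon, written as the tuples
\begin{equation}\label{eq:sides}
(v_1,v_2,0),\quad(v_3,v_2,0),\quad(v_3,v_4,0),\quad(0,v_4,v_5),\quad(v_1,0,v_5)
\end{equation}
followed by $N-3$ zeros, and give the remaining mass $1-\frac5{2m}>0$ to $(0,\dots,0)$. Each vertex occurs twice in \eqref{eq:sides}, both times in the position of its own marginal, so $\gamma_*\in\Pi(\mu_1,\dots,\mu_N)$. Since
\begin{equation}\label{eq:fivehalves}
\int s\,d\gamma_*=\frac52\cdot\frac am>2\cdot\frac am,
\end{equation}
the claim follows.
\end{example}

Because this inequality is strict, the repeated points at the center can be separated.

\begin{theorem}\label{thm:main}
For all $N\geq3$, $d\geq2$ and $m\geq3$ there are measures $\mu_1,\dots,\mu_N$, each uniform on $m$ distinct points of $\R^d$, for which no permutation coupling solves \eqref{eq:OT}. In particular, \eqref{eq:OT} has no Monge solution.
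\end{theorem}

\begin{proof}
The couplings of measures $\mu_i=\frac1m\sum_k\delta_{x_i^k}$ are exactly the measures
\begin{equation}\label{eq:labels}
\sum_{k_1,\dots,k_N}p(k_1,\dots,k_N)\,\delta_{(x_1^{k_1},\dots,x_N^{k_N})},
\end{equation}
where $p$ is a probability on $\{1,\dots,m\}^N$ with uniform marginals. (If points repeat, obtain $p$ by sharing the mass of each tuple equally among the index tuples that represent it.) Write the coupling $\gamma_*$ of Example \ref{ex:pentagon} in this way, fix $p$, and let the points $x_i^k$ move. The cost of \eqref{eq:labels} and the costs of the finitely many couplings \eqref{eq:perm} are continuous functions of the points. In Example \ref{ex:pentagon} the first is strictly smaller than all the others. It therefore remains so after a sufficiently small perturbation, which we choose to make the points distinct.
\end{proof}

To pass to barycenters we use the equivalence of \cite{AC}, whose proof we include in the form needed. It relies on the Birkhoff--von Neumann theorem \cite{Bi}: every doubly stochastic matrix is a convex combination of permutation matrices. By \eqref{eq:labels}, every coupling of \emph{two} measures in $E_m$ is thus a convex combination of permutation couplings.

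\begin{lemma}\label{lem:bar}
Measures $\mu_1,\dots,\mu_N\in E_m$ have a Wasserstein barycenter in $E_m$ if and only if some permutation coupling solves \eqref{eq:OT}.
\end{lemma}

\begin{proof}
With $\bar x=\frac1N\sum_ix_i$, we have for every $y\in\R^d$
\begin{equation}\label{eq:var}
\sum_{i=1}^N|y-x_i|^2=\frac{c(x)}{2N}+N|y-\bar x|^2 .
\end{equation}
Given a coupling $\gamma$, let $\nu$ be the law of $\bar x$ under $\gamma$. Taking $y=\bar x$ in \eqref{eq:var} gives $F(\nu)\leq\frac1{2N}\int c\,d\gamma$. If $\gamma$ is a permutation coupling, then $\nu\in E_m$.

Conversely, given $\nu$, draw $y$ from $\nu$ and then draw the $x_i$, independently given $y$, so that the law of each $(y,x_i)$ is optimal for $W_2(\nu,\mu_i)$. By \eqref{eq:var}, the law $\gamma$ of $(x_1,\dots,x_N)$ satisfies $\frac1{2N}\int c\,d\gamma\leq F(\nu)$. If $\nu=\frac1m\sum_k\delta_{y^k}$, the Birkhoff--von Neumann theorem gives permutations $\sigma_i$ with $W_2^2(\nu,\mu_i)=\frac1m\sum_k|y^k-x_i^{\sigma_i(k)}|^2$, so the same inequality holds for the permutation coupling \eqref{eq:perm}.

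Thus $2N\inf F$ equals the value of \eqref{eq:OT}, and each of the two constructions takes minimizers to minimizers.
\end{proof}

\begin{corollary}
The measures of Theorem \ref{thm:main} have no Wasserstein barycenter in $E_m$. Hence $E_m$ is not barycentrically convex for any $N\geq3$, $d\geq2$ and $m\geq3$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:bar}.
\end{proof}

\section{Existence of Monge solutions for two-point supports, two marginals or one dimension}\label{sec:exist}

The range of parameters in Theorem \ref{thm:main} cannot be enlarged. Nothing in this section is new: the argument for $m=2$ is that of \cite{EP}, and the other two are standard. We leave aside the trivial cases $m=1$ and $N=1$.

\begin{theorem}\label{thm:exist}
Let $\mu_1,\dots,\mu_N\in E_m$, and suppose that $m=2$, $N=2$ or $d=1$. Then some permutation coupling solves \eqref{eq:OT}. If $\mu_1$ is uniform on $m$ distinct points, it is a Monge solution.
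\end{theorem}

\begin{proof}
Let $m=2$. Translating a marginal changes $\int s\,d\gamma$ by a constant independent of $\gamma$, so we may assume $x_i^2=-x_i^1$ for all $i$. Let $x$ maximize $s$ on the product of the supports. As $s(-x)=s(x)$, the permutation coupling $\frac12(\delta_x+\delta_{-x})$ is concentrated on maximizers of $s$, and is therefore optimal.

For $N=2$, apply the Birkhoff--von Neumann theorem.

For $d=1$, list the points of each marginal in nondecreasing order. The Birkhoff--von Neumann theorem and the rearrangement inequality give $\int x_ix_j\,d\gamma\leq\frac1m\sum_kx_i^kx_j^k$ for every coupling $\gamma$ and all $i<j$. The coupling \eqref{eq:perm} with every $\sigma_i$ the identity attains all these bounds at once.
\end{proof}

\begin{corollary}
If $m=2$, $N=2$ or $d=1$, then any $N$ measures in $E_m$ have a Wasserstein barycenter in $E_m$.
\end{corollary}

\begin{proof}
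Combine Theorem \ref{thm:exist} with Lemma \ref{lem:bar}.
\end{proof}

\section{Discussion}

Each of the three thresholds is visible in Example \ref{ex:pentagon}. A pentagon needs $d\geq2$. Adjacent vertices must belong to different marginals, and coloring an odd cycle needs $N\geq3$. Finally, the five sides carry total mass $\frac5{2m}$, which needs $m\geq3$. We close with three observations that were not required for the proof.

\begin{enumerate}
\item For $N=m=3$ the perturbation in Theorem \ref{thm:main} is easily made explicit, as only $\mu_3$ has a repeated point. Moving one of its two zeros to $z$ changes $s$ by $(x_1+x_2)\cdot z$ on index tuples of total mass $\frac13$. Each integral in \eqref{eq:two} and \eqref{eq:fivehalves} therefore changes by at most $\frac23|z|$, while the gap between them is at least $\frac a6$. So the uniform measures on
\[
\{v_1,v_3,0\},\qquad\{v_2,v_4,0\},\qquad\{v_5,z,0\}
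\]
admit no Monge solution whenever $0<|z|<a/8$. Since $a=(\sqrt5-1)/4$, one may take $z=v_5/30$.

\item In Example \ref{ex:pentagon}, $\gamma_*$ is in fact the unique solution. The case distinction made there shows that $s(x)\leq\frac a2\sum_i|x_i|^2$ on the product of the supports, with equality exactly at the zero tuple and the tuples \eqref{eq:sides}. The right-hand side has integral $\frac{5a}{2m}$ against every coupling, so the optimal couplings are those concentrated on these six tuples. The masses of any two consecutive sides must then add up to $\frac1m$. On an odd cycle this forces each of them to be $\frac1{2m}$.

\item The error made by the Monge ansatz can be found exactly. Take $N=m=3$ in Example \ref{ex:pentagon}. The tuples $(v_1,v_2,0)$, $(v_3,v_4,0)$, $(0,0,v_5)$ attain \eqref{eq:two}, so by \eqref{eq:s} the minimal Monge cost is $(20-8a)/3$ and the optimal cost is $(20-10a)/3$. The means of the marginals are $\frac{2a}3v_2$, $\frac{2a}3v_3$ and $\frac13v_5$, and they sum to zero. Translating each marginal to have mean zero lowers both costs by the value of $c$ at the means, which is $\frac23(8a^2+1)=2-\frac83a$. The costs become $14/3$ and $(14-2a)/3$, a relative error of $a/(7-a)\approx4.6\%$. For comparison, the largest error in the random planar experiments of \cite{EP} was $4.3\%$. We do not address the question, raised there, of how large the error can be in general.
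\end{enumerate}

\end{document}
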